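# Stabilizing All Stabilizable Discrete-Time Linear Systems by Unrestricted Feedback Requires Exactly $n+m+1$ Memory States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shakouri, Heidema, and van Waarde recently showed that every compact set of stabilizable discrete-time linear systems is stabilized by one nonlinear controller with real-valued memory, and that some memory is necessary. We ask how much. Consider noise-free systems with $n$ states and $m$ inputs, and state-feedback maps on which no regularity is imposed. We prove that one controller with $N$ memory states can globally asymptotically stabilize *all* stabilizable systems if and only if $N\ge n+m+1$. The optimal controller only counts time modulo $n+m+1$. It is obtained from the axiom of choice and is not meant for implementation. The same memory gives uniform exponential stabilization on every compact set of stabilizable systems, and some compact sets need at least $m+1$ memory states. Finally, no finite-memory controller that is continuous on some open set of plant states stabilizes all stabilizable systems.

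## I. Introduction

A controller that must stabilize many different systems has to find out something about the one it is connected to, and has to keep that information somewhere. Classical adaptive controllers keep it in a real-valued gain or an unbounded search parameter [2], [3]. Switching controllers keep an index and a real-valued performance monitor [4].

For discrete-time input-state systems, Shakouri, Heidema, and van Waarde [1] proved that memory is unavoidable: there is a compact set of stabilizable systems that no static state-feedback stabilizes, however irregular it may be [1, Thm. 15]. They also stabilized every compact set of stabilizable systems by a controller that stores a real number and an index [1, Thms. 9 and 11]. In [1, Rem. 13] they raise the issue of the smallest controller, and observe that these two variables can be packed into one real number. Hence, when the feedback maps are arbitrary, the dimension of the controller says nothing about its memory. We therefore count the *values* that the controller's state can take.

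Several related questions have been studied. Periodic linear compensators simultaneously stabilize finite families [5]. In continuous time, static nonlinear feedback gives countable families stability, though not asymptotic stability [6]. Finite automata have been used for output-feedback stabilization of known plants [7]. More recently, [8] studied how memory helps linear controllers to co-stabilize pairs of systems, and [9] showed that six real-valued records and five auxiliary scalars suffice for a class of uncertain scalar nonlinear systems. To our knowledge, the only earlier lower bound on the number $N$ of memory states in the setting of [1] is $N\ge2$, and no upper bound depending only on the dimensions was known.

As in [1], we consider noise-free systems and arbitrary feedback maps. We obtain three results.

1. The set of all stabilizable systems can be robustly stabilized with $N$ memory states if and only if $N\ge n+m+1$ (Theorem 6). In particular, compactness is not needed for robust asymptotic stabilization. Sufficiency uses the axiom of choice.
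2. The same $n+m+1$ states give uniform exponential stabilization of any compact set, at any rate that its members allow (Theorem 7). Some compact sets need $m+1$ states, and $\max\{n,m\}+1$ if the memory is a clock and the decay is uniformly exponential (Theorem 11).
3. Regularity costs memory. No finite number of states suffices for all stabilizable systems if the feedback is continuous on some open set (Theorem 12). For continuous feedback and a scalar system with an uncertain pole, the memory needed is proportional to the size of the uncertainty (Proposition 13).

The upper bound combines three known ideas. The controller signals through the plant, here to its own future, as in [10], [11]. It identifies the plant exactly from finitely many samples, as in [12], [13]. It also uses a well-ordering to make guesses that are rarely wrong, as in [14]. The new difficulty is that the channel carrying the signal is the unknown plant itself. We show that a clock of period $n+m+1$ makes this channel readable after a bounded time.

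Section II collects algebraic preliminaries and Section III states the problem. Section IV prepares feedback laws for a known plant. Section V presents the controller, and Section VI the lower bounds. Section VII treats an example and Section VIII concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_P:=(x^\top Px)^{1/2}$, and $e_i$ for a standard basis vector of the appropriate size. Let $\mathbb Z_N$ denote the integers modulo $N$, and let $\Sigma:=\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ with $n,m\ge1$.

For $\alpha\in(0,1]$, the set $\Sigma_{\rm stab}(\alpha)$ consists of the pairs $(A,B)\in\Sigma$ for which some $A+BK$ has spectral radius less than $\alpha$. We put $\Sigma_{\rm stab}:=\Sigma_{\rm stab}(1)$.

A subspace $V\subseteq\mathbb R^n$ is *strongly invariant* if $AV+\operatorname{im}B\subseteq V$. The transitions of the system from $V$ form the subspace
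$$\Gamma(A,B,V):=\{(x,u,Ax+Bu)\mid x\in V,\ u\in\mathbb R^m\}.$$
We denote by $\mathcal G$ the set of all subspaces of $\mathbb R^n\times\mathbb R^m\times\mathbb R^n$.

### B. Subfields of the reals

Let $F$ be a subfield of $\mathbb R$. A real subspace is *defined over $F$* if it is spanned by vectors with entries in $F$. By Gaussian elimination, it is then the solution set of linear equations with coefficients in $F$. A vector $u\in\mathbb R^m$ is *free over $F$* if $1,u_1,\dots,u_m$ are linearly independent over $F$.

**Lemma 1.** *Let $F$ be a subfield of $\mathbb R$ and $(A,B)\in\Sigma$.*

*(a) Let $S\subseteq\mathbb R^k\times\mathbb R^m$ be defined over $F$. If $S$ contains $(y,u)$ with $y\in F^k$ and $u$ free over $F$, then $\{0\}\times\mathbb R^m\subseteq S$.*

*(b) Let $B\neq0$ and let $S\subseteq\Gamma(A,B,\mathbb R^n)$ be defined over $F$. Then $S$ contains no $(x,u,y)$ with $x,y\in F^n$ and $u$ free over $F$.*

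*(c) If $\Gamma(A,B,V)$ is defined over $F$, then $B\in F^{n\times m}$, and $Ax\in F^n$ for all $x\in V\cap F^n$.*

*Proof.* (a) If an equation $a^\top y+b^\top u=0$ with coefficients in $F$ holds at the given point, then $b=0$ by freeness.

(b) Otherwise, (a) gives $(0,v,0)\in S$ for all $v$, so $B=0$.

(c) For $x\in V\cap F^n$ and $u\in F^m$, the vector $Ax+Bu$ is the unique real solution of a linear system with data in $F$. It therefore lies in $F^n$. ∎

### C. Irreducible sets

A subset of $\mathbb R^k$ is *Zariski dense* if no nonzero real polynomial vanishes on it. A nonempty set is *irreducible* if, whenever a product of two polynomials vanishes on it, one of the factors does. We use three standard facts (see, e.g., [15]).

- Every nonempty set is a finite union of irreducible sets. This follows from Hilbert's basis theorem.
- If a finite union is Zariski dense, so is one of its members. Cartesian products of Zariski dense sets are Zariski dense.
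- Cartesian products of irreducible sets are irreducible. Indeed, if $pq$ vanishes on $G\times H$, then $G$ is covered by the two algebraic sets of points $a$ for which $p(a,\cdot)$, respectively $q(a,\cdot)$, vanishes on $H$. One of them must contain $G$.

## III. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t,\tag{1}$$
where $(A,B)$ is only known to lie in a set $\Sigma_{\rm pk}\subseteq\Sigma$. An *$N$-state feedback law* is
$$z_{t+1}=f(x_t,z_t),\qquad u_t=g(x_t,z_t),\tag{2}$$
where $z_t$ lies in a set $Z$ of $N$ elements, and $f:\mathbb R^n\times Z\to Z$ and $g:\mathbb R^n\times Z\to\mathbb R^m$ are arbitrary maps. Static feedback is the case $N=1$. We call (2) a *clock law* if $Z=\mathbb Z_N$ and $f(x,z)=z+1$. The memory of a clock law does not depend on the measurements at all.

**Definition 2.** The law (2) *robustly stabilizes* $\Sigma_{\rm pk}$ if, for every $(A,B)\in\Sigma_{\rm pk}$:

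(i) for every $\varepsilon>0$ there is $\delta>0$ such that $\|x_0\|\le\delta$ implies $\|x_t\|\le\varepsilon$ for all $t\ge0$ and all $z_0\in Z$;

(ii) $x_t\to0$ for all $x_0\in\mathbb R^n$ and $z_0\in Z$.

It *robustly $\alpha$-exponentially stabilizes* $\Sigma_{\rm pk}$ if there are $c\ge1$ and $\eta\in[0,\alpha)$ such that $\|x_t\|\le c\eta^t\|x_0\|$ for all $(A,B)\in\Sigma_{\rm pk}$, all initial conditions, and all $t\ge0$.

These are the notions of [1, Defs. 2 and 3]. To view (2) as a controller in the sense of [1], identify $Z$ with $\{0,\dots,N-1\}\subset\mathbb R$ and treat every other real value as $0$. The boundedness of $z_t$ required there is then automatic.

**Problem 1.** Find the least $N$ such that every set $\Sigma_{\rm pk}\subseteq\Sigma_{\rm stab}$ is robustly stabilized by some $N$-state feedback law.

## IV. Feedback for a Known Plant

Our controller needs the freedom to choose each input from an open set. This section provides that freedom when the plant is known.

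**Definition 3.** A *certificate* is a tuple $(K,P,\varepsilon,\eta)$ with $K\in\mathbb R^{m\times n}$, $P>I$, and $\varepsilon,\eta\in(0,1)$. It *certifies* $\Gamma\in\mathcal G$ if
$$(x,u,y)\in\Gamma\ \text{ and }\ \|u-Kx\|\le\varepsilon\|x\|\quad\Longrightarrow\quad\|y\|_P\le\eta\|x\|_P .$$
It certifies $(A,B)$ if it certifies $\Gamma(A,B,\mathbb R^n)$, and hence every $\Gamma(A,B,V)$.

The next lemma is the covering argument of [1, Lem. 10] and [4], with a tolerance on the input.

**Lemma 4.** *Every stabilizable system has a certificate with rational entries. If $\Sigma_{\rm pk}\subseteq\Sigma_{\rm stab}(\alpha)$ is compact, there are finitely many certificates, all with $\eta<\alpha$, such that each system in $\Sigma_{\rm pk}$ is certified by one of them.*

*Proof.* Let $(A,B)\in\Sigma_{\rm stab}(\alpha)$. Lyapunov's theorem gives $K$ and $P>I$ with $\|P^{1/2}(A+BK)P^{-1/2}\|<\alpha$. Choose $\varepsilon,\eta\in(0,1)$ such that
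$$\|P^{1/2}(A+BK)P^{-1/2}\|+\varepsilon\|P^{1/2}B\|<\eta<\alpha .$$
Since $\|x\|\le\|x\|_P$, this tuple certifies $(A,B)$. The inequalities persist under small changes of $(A,B)$ and of the tuple. Both claims follow. ∎

Lyapunov stability of the system $(0,B)$ forces $Bg(x,z)$ to be small when $x$ is small. Yet other stabilizable systems require arbitrarily large gains. We reconcile these requirements by using only pairs in the open set
$$\mathcal A:=\{(x,u)\mid \|x\|>1\ \text{ or }\ \|u\|<\|x\|^{1/2}\}.$$

**Lemma 5.** *Let $(A,B)\in\Sigma_{\rm stab}$ with $B\ne0$, and let $\Omega$ be an open neighborhood of the origin. Every state can be steered into $\Omega$ in finitely many steps, with $(x_t,u_t)\in\mathcal A$ at each step.*

The proof is in Appendix A.

## V. Finite-Memory State-Feedback

The following theorem solves Problem 1.

**Theorem 6.** *There is an $N$-state feedback law that robustly stabilizes $\Sigma_{\rm stab}$ if and only if $N\ge n+m+1$. For $N=n+m+1$, it can be chosen to be a clock law.*

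On compact sets, the same memory gives a uniform rate.

**Theorem 7.** *Let $\alpha\in(0,1]$ and let $\Sigma_{\rm pk}\subseteq\Sigma_{\rm stab}(\alpha)$ be compact. There is a clock law with $n+m+1$ states that robustly $\alpha$-exponentially stabilizes $\Sigma_{\rm pk}$.*

Both proofs rest on Theorem 8 below, for which we first construct the feedback law. In this section and in Appendix B, let
$$N:=n+m+1,\qquad L:=2n+m,\qquad t_*:=n+3L+1=7n+3m+1 .$$

A *rule* $\mathcal U$ assigns a nonempty open set $\mathcal U(x,\Gamma)\subseteq\mathbb R^m$ to every $x\ne0$ and $\Gamma\in\mathcal G$. One should think of it as the set of acceptable inputs at $x$ if the plant is described by $\Gamma$. Given a rule, we construct an estimate $\hat\Gamma(x)\in\mathcal G$, which depends on the current state only, and a map $g$ such that
$$g(0,z)=0,\qquad g(x,z)\in\mathcal U(x,\hat\Gamma(x))\quad\text{for all }x\neq0,\ z\in\mathbb Z_N.\tag{3}$$

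*Levels.* Let $\mathfrak c$ be the least ordinal with the cardinality of the continuum. Using the axiom of choice, write $\mathbb R=\{r_\gamma\mid\gamma<\mathfrak c\}$. We build an increasing chain of subfields $F_\gamma$, $\gamma<\mathfrak c$, starting from $F_0=\mathbb Q$ and taking unions at limit ordinals. The *level* $\ell(x)$ of $x\neq0$ is the least $\gamma$ with $x\in F_\gamma^n$. At stage $\gamma$ we do the following.

1. For every $x$ of level $\gamma$, define $\hat\Gamma(x)$ by (5) below. This uses earlier stages only.
2. For all $x$ of level $\gamma$ and all $z\in\mathbb Z_N$, choose $g(x,z)\in\mathcal U(x,\hat\Gamma(x))$ so that the entries of all these vectors together are algebraically independent over $F_\gamma$.
3. Let $F_{\gamma+1}$ be generated by $F_\gamma$, these entries, and $r_\gamma$.

By induction, $|F_\gamma|\le\max\{|\gamma|,\aleph_0\}<\mathfrak c$. To carry out step 2, fix an open box inside each set $\mathcal U(x,\hat\Gamma(x))$, well-order the entries to be chosen, and choose them one at a time. At each choice, fewer than $\mathfrak c$ reals are algebraic over the field generated by $F_\gamma$ and the previous choices, while every open interval has $\mathfrak c$ elements. Step 3 ensures that every nonzero vector has a level.

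For $x$ of level $\gamma$, let $F(x,z)$ be the field generated by $F_\gamma$ and the entries of all $g(x',z')$ with $\ell(x')\le\gamma$ and $(x',z')\ne(x,z)$. Inputs chosen at earlier stages already have their entries in $F_\gamma$. Therefore,
$$F_\gamma\subseteq F(x,z)\subseteq F_{\gamma+1},\qquad g(x,z)\text{ is free over }F(x,z).\tag{4}$$

*Decoding.* Let $\ell(x)=\gamma$. We call $(x,z)$ a *predecessor* of $y\in\mathbb R^n$ if
$$y=p+Mg(x,z)\quad\text{for some }p\in F_\gamma^n\text{ and some nonzero }M\in F_\gamma^{n\times m}.$$
In that case $y\neq0$ and $\ell(y)=\gamma+1$, by (4). Two different predecessors of $y$ would thus have the same level, and equating the two expressions for $y$ would contradict step 2. So $y$ has at most one predecessor, which is determined by the stages before $\ell(y)$.

Put $y_0=y$, and let $(y_j,z_j)$ be the predecessor of $y_{j-1}$ for as long as there is one. If this can be done $L$ times, define
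$$\hat\Gamma(y):=\operatorname{span}\{(y_j,\,g(y_j,z_j),\,y_{j-1})\mid 1\le j\le L\}.\tag{5}$$
Otherwise, put $\hat\Gamma(y):=\{0\}$. This completes the construction.

The history decoded in (5) need not be the true one. The next theorem shows that the estimate is nevertheless correct after a time that depends only on $n$ and $m$.

**Theorem 8.** *Let $g$ and $\hat\Gamma$ be constructed from any rule, and apply the resulting clock law to any $(A,B)\in\Sigma$ with $B\neq0$. For every closed-loop solution there is a strongly invariant subspace $V$ such that*
$$x_t\in V\quad\text{and}\quad\hat\Gamma(x_t)=\Gamma(A,B,V)\qquad\text{for all }t\ge t_*\text{ with }x_t\ne0 .$$

The proof is in Appendix B.

*Proof of Theorem 7.* Take the finitely many certificates $(K_i,P_i,\varepsilon_i,\eta_i)$ of Lemma 4. Let $i(\Gamma)$ be the least index that certifies $\Gamma$, or $1$ if there is none. Use the rule
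$$\mathcal U(x,\Gamma):=\{u\mid\|u-K_ix\|<\varepsilon_i\|x\|\},\qquad i=i(\Gamma).\tag{6}$$
Let $\eta:=\max_i\eta_i<\alpha$. Let $\kappa\ge1$ bound $\|A+BK_i\|+\|B\|$ over all $i$ and all $(A,B)\in\Sigma_{\rm pk}$. By (3), $\|x_{t+1}\|\le\kappa\|x_t\|$ for all $t$.

If $B\ne0$, the subspace $\Gamma$ given by Theorem 8 is certified by some index, because $(A,B)$ is. Hence $\|x_{t+1}\|_{P_i}\le\eta\|x_t\|_{P_i}$ for all $t\ge t_*$, with the fixed index $i=i(\Gamma)$. If $B=0$, the same inequality holds with any index that certifies $(A,0)$. In both cases,
$$\|x_t\|\le(\kappa/\eta)^{t_*}\max_i\|P_i\|^{1/2}\,\eta^t\|x_0\|\qquad\text{for all }t\ge0.\qquad∎$$

*Proof of Theorem 6.* Necessity is Theorem 10 below. Since duplicate states can always be added, it suffices to treat $N=n+m+1$.

List all rational certificates as $(K_i,P_i,\varepsilon_i,\eta_i)$, $i\ge1$, and put
$$\Omega_i:=\{x\mid\|x\|_{P_i}<(\|K_i\|+1)^{-2}\}.$$
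If $x\in\Omega_i$ and $\|u-K_ix\|<\varepsilon_i\|x\|$, then $\|u\|<\|x\|^{1/2}$, so $(x,u)\in\mathcal A$.

Suppose that $\Gamma=\Gamma(A,B,V)$, where $(A,B)$ is stabilizable, $B\ne0$, and $V$ is strongly invariant. Let $i=i(\Gamma)$ be the least index that certifies $\Gamma$. For $x\in V$, let $d(x)$ be the least number of steps in which $x$ can be steered into $\Omega_i$ using pairs in $\mathcal A$. This number is finite by Lemma 5. It depends only on $x$ and $\Gamma$, since trajectories that start in $V$ remain there. As $\mathcal A$ and $\Omega_i$ are open, induction on $k$ shows that $\{x\in V\mid d(x)\le k\}$ is relatively open in $V$.

For such $\Gamma$ and $x\in V\cap\Omega_i$, define $\mathcal U(x,\Gamma)$ by (6). For $x\in V\setminus\Omega_i$, define
$$\mathcal U(x,\Gamma):=\{u\mid(x,u)\in\mathcal A,\ d(Ax+Bu)<d(x)\}.$$
For all remaining $(x,\Gamma)$, let $\mathcal U(x,\Gamma):=\{u\mid(x,u)\in\mathcal A\}$. These sets are nonempty and open for $x\neq0$. The resulting law satisfies $(x,g(x,z))\in\mathcal A$ for all $x\ne0$.

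Now fix $(A,B)\in\Sigma_{\rm stab}$. If $B=0$, then $A$ is Schur and there is nothing to prove. Otherwise, let $i_0$ be an index that certifies $(A,B)$. By Theorem 8, from time $t_*$ on, a solution that has not reached zero uses one correct subspace $\Gamma$, and $i=i(\Gamma)\le i_0$. Thus $d(x_t)$ decreases until $x_t\in\Omega_i$. After that, $\|x_t\|_{P_i}$ contracts by the factor $\eta_i$ at each step. This proves convergence.

For Lyapunov stability, note that $\|x_t\|\le1$ implies
$$\|x_{t+1}\|\le\|A\|\|x_t\|+\|B\|\|x_t\|^{1/2}.$$
Hence $\max_{t\le t_*}\|x_t\|\to0$ as $x_0\to0$, uniformly in $z_0$. For small $x_0$ we therefore have $x_{t_*}\in\bigcap_{i\le i_0}\Omega_i$. It follows that $\|x_t\|\le\max_{i\le i_0}\|P_i\|^{1/2}\|x_{t_*}\|$ for all $t\ge t_*$. ∎

**Remark 9.** The construction relies on exact knowledge of the real vector $x_t$. We claim neither that $g$ is measurable nor that it tolerates noise. Its role is to show that the lower bound of Theorem 10 is the best possible in the framework of [1]. Any stronger bound must use a regularity or robustness assumption.

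## VI. Fundamental Limitations of Finite-Memory Feedback

### A. Arbitrary feedback laws

**Theorem 10.** *Let $N\le n+m$. For every $N$-state feedback law there is a stabilizable system whose closed loop has a periodic solution with $x_t\neq0$ for all $t$.*

*Proof.* Suppose that there is no such system.

*Reduction to a clock.* There are finitely many maps $Z\to Z$, so $f(x,\cdot)$ is one fixed map for all $x$ in some Zariski dense set $D\subseteq\mathbb R^n\setminus\{0\}$. Let $(z_t)_{t\in\mathbb Z_T}$ be a cycle of this map, with $T\le N$, and write $g_t:=g(\cdot,z_t)$. By Section II-C, we can shrink $D$, keeping it Zariski dense, so that
$$G:=\{(x,g_0(x),\dots,g_{T-1}(x))\mid x\in D\}$$
is irreducible. For $x_0,\dots,x_{T-1}\in D$, put $\xi_t:=(x_t,g_t(x_t))$ and $X:=[x_0\ \cdots\ x_{T-1}]$. We reach a contradiction once we find such points and a stabilizable system with
$$[A\ \ B]\,\xi_t=x_{t+1}\qquad\text{for all }t\in\mathbb Z_T.\tag{7}$$

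*The vectors $\xi_t$ can be made independent.* Fix $x\in D$. Suppose that $w^\top g_t(x)=\beta$ for all $t$, for some $w\neq0$ and $\beta\in\mathbb R$. Then $A=(1-\beta)xx^\top/\|x\|^2$ and $B=xw^\top$ satisfy (7) with $x_t\equiv x$. This system is stabilizable, since $A+BK=0$ for a suitable $K$.

So no such $w$ exists, and the vectors $(1,g_t(x))$ span $\mathbb R^{1+m}$. Choose $m+1$ indices $t$ for which they form a basis, and put $x_t=x$ at these indices. There remain $T-m-1\le n-1$ indices. At those, choose $x_t\in D$ so that these vectors, together with $x$, are linearly independent. Then $\xi_0,\dots,\xi_{T-1}$ are linearly independent.

*A generic choice.* We have shown that the Gram determinant of the $\xi_t$, a polynomial on $G^T$, does not vanish identically there. Consider also the following condition on $X$.

- If $T\le n$: the matrix $X$ has rank $T$.
- If $T>n$: for every $T$-th root of unity $\omega$, appending the row $(1,\omega,\dots,\omega^{T-1})$ to $X$ gives a matrix of rank $n+1$.

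Taking sums of squared moduli of minors, the condition says that finitely many real polynomials in $X$ are nonzero. They are not the zero polynomial: for $T>n$, take $X=[I\ \ 0]$. Since $D^T$ is Zariski dense, none of them vanishes identically on $G^T$. Since $G^T$ is irreducible, there is a choice of $x_0,\dots,x_{T-1}\in D$ for which this condition holds and the $\xi_t$ are independent.

*The system.* Let $T>n$. By independence, (7) has a solution $(A,B)$. Suppose that $v^*A=\lambda v^*$ and $v^*B=0$ with $v\ne0$. Then $v^*x_{t+1}=\lambda v^*x_t$ for all $t\in\mathbb Z_T$. Since $X$ has rank $n$, we have $v^*X\ne0$. Hence $\lambda^T=1$ and $v^*X$ is a nonzero multiple of $(1,\lambda,\dots,\lambda^{T-1})$, contrary to the choice of $X$. So $(A,B)$ is controllable.

Let $T\le n$. Define $\Pi$ by $\Pi x_t=x_{t+1}$ and $\Pi=0$ on $(\operatorname{im}X)^\perp$. Choose $K$ with $Kx_t=g_t(x_t)$, and put $B=x_0e_1^\top$ and $A=\Pi-BK$. Then (7) holds. The reachable subspace of $(\Pi,B)$ is $\operatorname{im}X$, and $\Pi$ induces the zero map on the quotient. So $(\Pi,B)$, and hence $(A,B)$, is stabilizable. ∎

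### B. Compact sets

The system in Theorem 10 depends on the feedback law, and need not lie in a compact set fixed in advance. The following bounds hold for a fixed compact set. Part (a) extends the equilibrium argument of [1, Thm. 15], which excludes $N=1$.

**Theorem 11.** *Let $\alpha\in(0,1]$. There is a compact set $\Sigma_{\rm pk}\subseteq\Sigma_{\rm stab}(\alpha)$ such that:*

*(a) every $N$-state law that robustly stabilizes $\Sigma_{\rm pk}$ has $N\ge m+1$;*

*(b) every clock law that robustly $\alpha$-exponentially stabilizes $\Sigma_{\rm pk}$ has $N\ge\max\{n,m\}+1$.*

*Proof.* Systems of *type 0* are the pairs $(ae_1e_1^\top,e_1b^\top)$ with either $a=0$ and $\|b\|\le1$, or $a\in[0,2]$ and $\|b\|=1$. For $2\le T\le n$, consider also the systems with $B=\beta e_1e_1^\top$ and
$$\begin{aligned}
Ae_t&=a_te_1+e_{t+1}\quad(t\le T-2), & Ae_{T-1}&=a_{T-1}e_1+\sigma e_T,\\
Ae_T&=a_Te_1, & Ae_t&=0\quad(t>T).
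\end{aligned}$$
Such a system has *type I* if $\beta=\sigma=1$ and all $|a_t|\le2$. It has *type II* if $|\beta|\le1$, $\sigma=1/\delta$, $a_T=0$, and all $|a_t|\le2\delta$.

Types 0 and I can be made nilpotent by feedback. For type II, the nonzero eigenvalues of $A$ are those of its leading block of size $T-1$, which tends to a nilpotent matrix as $\delta\to0$. Fix $\delta\in(0,1]$ so that all these eigenvalues have modulus less than $\alpha$. Let $\Sigma_{\rm pk}$ consist of all $(QAQ^\top,QB)$ with $Q$ orthogonal and $(A,B)$ of one of the three types. This is a compact subset of $\Sigma_{\rm stab}(\alpha)$.

(a) Let $N\le m$. Along a cycle of $f(e_1,\cdot)$ there are at most $m$ inputs $g(e_1,z)$. So there is a unit vector $w$ for which $w^\top g(e_1,z)$ has a constant value $\mu$ on the cycle. Take $(a,b)=(1-\mu,w)$ if $|\mu|\le1$, and $(a,b)=(0,w/\mu)$ otherwise. This system has type 0 and admits the solution $x_t\equiv e_1$.

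(b) By (a), it remains to exclude periods $T$ with $2\le T\le n$. Label the clock states $1,\dots,T$, and let $v_t(x)$ be the first entry of $g(x,t)$. The exponential bound for the system $(0,e_1e_1^\top)$ shows that
$$M:=\sup_{t,\ x\ne0}|v_t(x)|/\|x\|$$
is finite.

If $M\le1$, take the type I system with $a_t=-v_t(e_t)$ for $t<T$ and $a_T=1-v_T(e_T)$. It has the periodic solution $e_1,\dots,e_T$.

If $M>1$, choose $(x,t)$ with $x\ne0$ and $|v_t(x)|\ge\max\{M/2,1\}\|x\|$. After shifting the clock labels and changing coordinates orthogonally, we may assume $t=T$ and $x=se_T$ with $s>0$. Put $x_T=se_T$, and for $t<T$ put
$$x_t=\delta se_t,\qquad a_t=-\frac{v_t(x_t)}{v_T(x_T)},\qquad\beta=\frac{\delta s}{v_T(x_T)} .$$
Then $|a_t|\le2\delta$ and $|\beta|\le1$. The corresponding type II system has the periodic solution $x_1,\dots,x_T$. ∎

Thus the number of states in Theorem 7 is within a factor of two of optimal among clock laws. The same holds among all laws when $n\le m+1$.

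### C. Feedback laws that are continuous somewhere

**Theorem 12.** *Let $N$ be finite. Suppose that all the maps $f(\cdot,z)$ and $g(\cdot,z)$ are continuous on a common nonempty open set, with $Z$ discrete. Then the law does not robustly stabilize $\Sigma_{\rm stab}$.*

*Proof.* Choose $\bar x\ne0$ and $\delta\in(0,\frac12]$ so that the segment $\{s\bar x\mid|s-1|\le\delta\}$ lies in the open set. On this segment, $f(x,\cdot)$ is one fixed map. Let $z_0,\dots,z_{T-1}$ be one of its cycles. Let $v_t(s)$ be the first entry of $g(s\bar x,z_t)$, and let $M$ bound all $|v_t(s)|$ for $|s-1|\le\delta$.

Put $C:=2M+1$ and choose $\varepsilon>0$ with $\varepsilon T(M+2C)\le\delta$. For $|c|\le C$, the system
$$A=(1-\varepsilon c)\,\bar x\bar x^\top/\|\bar x\|^2,\qquad B=\varepsilon\bar xe_1^\top$$
is stabilizable. Up to time $T$, its solution from $(\bar x,z_0)$ stays on the segment and equals $s_t\bar x$, where
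$$s_{t+1}=s_t+\varepsilon\big(v_t(s_t)-cs_t\big),\qquad s_0=1 .$$
The value $s_T$ depends continuously on $c$. It is less than $1$ for $c=C$ and greater than $1$ for $c=-C$. Some $c$ therefore gives $s_T=1$, and hence a nonzero periodic solution. ∎

## VII. Example

Let $n=m=1$ and $\Sigma_R:=\{(a,1)\mid|a|\le R\}$ with $R\ge1$. By Theorem 7, three memory states suffice for every $R$. For continuous feedback, the answer is quite different.

**Proposition 13.** *Every $N$-state law that is continuous in $x$ and robustly stabilizes $\Sigma_R$ has $N\ge R/2$. Conversely, for $N=\lceil2\pi R\rceil$, the continuous clock law*
$$g(x,z)=-Rx\sin\Big(\frac{2\pi}{N}\big(\log|x|+z\big)\Big),\qquad g(0,z)=0,$$
*gives $|x_t|\le e^{N-t}|x_0|$ for every system in $\Sigma_R$.*

The oscillating gain is in the spirit of [2] and [6].

*Proof.* Suppose that a continuous law with $N<R/2$ robustly stabilizes $\Sigma_R$. By continuity, $f$ does not depend on $x$. By Lyapunov stability, $g(0,z)=0$. Each of the $2N$ inequalities $|ax+g(x,z)|<1$, with $x=\pm1$ and $z\in Z$, holds on an interval of values $a$ of length $2$. As $4N<2R$, some $a\in[-R,R]$ satisfies none of them.

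For this $a$ and a fixed $z_0$, induction shows that the image of $[0,1]$ at every time is an interval containing $0$ and one of $\pm1$. On the other hand, take $\delta$ from Definition 2 for $\varepsilon=\frac12$. Each solution starting in $[0,1]$ enters $(-\delta,\delta)$ at some time, and nearby solutions do so at the same time. By compactness, all these solutions satisfy $|x_t|\le\frac12$ from a common time on. This is a contradiction.

For the converse, put $k(y):=R\sin(2\pi y/N)$, which is $1$-Lipschitz. While $x_t\neq0$, let $y_t:=\log|x_t|+z_0+t$. Choose $y_*\in[y_0,y_0+N]$ with $k(y_*)=a$. If $y_t\le y_*$ and $x_{t+1}\ne0$, the inequality $1+\log s\le s$ gives
$$y_{t+1}=y_t+1+\log|a-k(y_t)|\le y_t+|k(y_*)-k(y_t)|\le y_* .$$
Hence $y_t\le y_0+N$ for as long as $x_t\ne0$, which is the claimed bound. ∎

## VIII. Conclusion

With arbitrary feedback maps and exact state measurements, $n+m+1$ memory states are necessary and sufficient to stabilize all stabilizable systems with $n$ states and $m$ inputs. For asymptotic stabilization, neither the compactness assumption nor the real-valued memory of [1] is needed. The one thing the controller cannot leave to the plant is a short clock.

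Two questions remain open. For compact sets, we have only shown that the worst-case number of states lies between $m+1$ and $n+m+1$. We also do not know whether a measurable finite-memory law can stabilize all stabilizable systems.

## Appendix

### A. Proof of Lemma 5

First let $\|x_0\|>1$. The system restricted to its reachable subspace is controllable, and $B\ne0$. So there is a trajectory that leaves the origin at time $1$ and first returns to it at some time $h\ge2$. Extend this loop by zero states and inputs in both time directions.

By stabilizability, some trajectory from $x_0$ has $x_H\in\Omega$ for some $H\ge h$. For $k=0,\dots,H-h$, add to it $s_k$ times the loop delayed by $k$ steps. The states at times $0$ and $H$ do not change. At each time $0<t<H$, the added state is a linear function of $s=(s_k)$ that is not identically zero. Choose $s$ outside the finitely many kernels, and multiply it by a large constant. Then all states before time $H$ have norm greater than $1$, so all pairs $(x_t,u_t)$ with $t<H$ lie in $\mathcal A$.

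It remains to show that the state can be steered out of the compact set $C:=\{x\mid\|x\|\le1\}\setminus\Omega$. Since $0\notin C$, there is $\delta>0$ such that $(x,u)\in\mathcal A$ whenever $x\in C$ and $\|u\|\le\delta$. If $A$ is Schur, use $u=0$. Otherwise, take $v\neq0$ with $v^*A=\lambda v^*$ and $|\lambda|\ge1$. By stabilizability, there is a real vector $w$ with $\|w\|\le\delta$ and $v^*Bw\ne0$. By the parallelogram law, one of the inputs $\pm w$ gives
$$|v^*x_{t+1}|^2\ge|v^*x_t|^2+|v^*Bw|^2 .$$
With this choice at each step, the state leaves $C$ in finite time. ∎

### B. Proof of Theorem 8

Fix a solution, and write $\xi_t:=(x_t,u_t)$ and $\zeta_t:=(x_t,u_t,x_{t+1})$. Note that $\zeta_t$ is a fixed linear function of $\xi_t$. By (3), a solution that reaches zero stays there. For $x_t\ne0$, put $E_t:=F(x_t,z_t)$.

**Step 1: Any $N$ consecutive times with nonzero states contain a subset $C$ such that $(\xi_s)_{s\in C}$ is minimally dependent and its span contains $\{0\}\times\mathbb R^m$.**

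The $N=n+m+1$ vectors $\xi_s$ are dependent, so a minimally dependent subfamily $C$ exists. Let $j\in C$ maximize $\ell(x_j)$. The clock states at these times are distinct, so the subspace $\operatorname{span}\{\xi_s\mid s\in C\setminus\{j\}\}$ is defined over $E_j$. By minimality, it contains $\xi_j=(x_j,u_j)$. Now apply (4) and Lemma 1(a).

**Step 2: No pair $(x_t,z_t)$ with $x_t\ne0$ occurs twice.**

Otherwise, the solution enters a cycle of distinct pairs, all with nonzero states. Its length $T$ is a multiple of $N$. Index the cycle by $\mathbb Z_T$, and let $J$ be the set of indices $t$ for which $\xi_t$ is a linear combination of the other $\xi_s$ in the cycle. The set $C$ from Step 1 is contained in $J$, so $J\neq\varnothing$.

We show that $t\in J$ implies $t+1\in J$. Let $\sum_sc_s\xi_s=0$ with $c_t\ne0$. Applying $[A\ \ B]$ gives $\sum_sc_sx_{s+1}=0$. Therefore,
$$\sum_sc_s\xi_{s+1}\in\{0\}\times\mathbb R^m\subseteq\operatorname{span}\{\xi_s\mid s\in C\}.$$
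If $t+1\in C$, then $t+1\in J$ already. If not, this is a linear relation in which $\xi_{t+1}$ has coefficient $c_t\neq0$, so again $t+1\in J$. Hence $J=\mathbb Z_T$.

Let $j$ maximize $\ell(x_j)$ over the cycle. Since $j\in J$, the vector $\zeta_j$ lies in $\operatorname{span}\{\zeta_s\mid s\ne j\}$, which is defined over $E_j$. But $x_j,x_{j+1}\in E_j^n$, and $u_j$ is free over $E_j$. This contradicts Lemma 1(b).

**Step 3: From time $n$ on, any $L$ consecutive transitions from nonzero states span the same subspace.**

Let $V_k$ be the smallest strongly invariant subspace containing $x_k$. It is the sum of the reachable subspace and $\operatorname{span}\{A^jx_k\mid j\ge0\}$. Consequently,
$$V_{k+1}=AV_k+\operatorname{im}B\subseteq V_k .$$
This chain is constant after its first repetition, so $V_k=V_n=:V$ for all $k\ge n$. Put $\Gamma:=\Gamma(A,B,V)$. We claim that
$$\operatorname{span}\{\zeta_k,\dots,\zeta_{k+L-1}\}=\Gamma\qquad\text{if }k\ge n\text{ and }x_{k+L-1}\ne0.\tag{8}$$

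Let $W_j:=\operatorname{span}\{x_k,\dots,x_{k+j-1}\}\subseteq V$. For $N\le j\le L$, Step 1 gives
$$\operatorname{span}\{\xi_k,\dots,\xi_{k+j-1}\}=W_j\times\mathbb R^m .$$
Applying $[A\ \ B]$ yields $AW_j+\operatorname{im}B\subseteq W_{j+1}$. The chain $W_N\subseteq\dots\subseteq W_{L+1}$ has $n$ inclusions and starts from a nonzero subspace of $\mathbb R^n$. Thus $W_j=W_{j+1}$ for some $j\in[N,L]$. This $W_j$ is strongly invariant and contains $x_k$, so it equals $V$. This proves (8).

**Step 4: From time $n+2L+1$ on, every transition is decoded correctly.**

We may assume $x_{t_*}\ne0$, since otherwise there is nothing to prove. Let $j\in[n,n+2L]$ maximize $\ell(x_j)$, and put $\gamma:=\ell(x_j)$. One of the disjoint windows $[n,n+L-1]$ and $[n+L,n+2L-1]$ does not contain $j$. By Step 2 and the choice of $j$, all $\zeta_s$ in that window have entries in $E_j$. By (8), $\Gamma$ is therefore defined over $E_j$, and hence over $F_{\gamma+1}$.

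Since $\zeta_j\in\Gamma$, Lemma 1(b) and (4) give $x_{j+1}\notin E_j^n$. In particular, $\ell(x_{j+1})\ge\gamma+1$.

Now suppose that $s\ge n$, $x_s\neq0$, and $\beta:=\ell(x_s)\ge\gamma+1$. Then $\Gamma$ is defined over $F_\beta$, so Lemma 1(c) gives $Ax_s\in F_\beta^n$ and $B\in F_\beta^{n\times m}$. As $B\neq0$, the equation
$$x_{s+1}=Ax_s+Bg(x_s,z_s)$$
says precisely that $(x_s,z_s)$ is the predecessor of $x_{s+1}$. It follows that $x_{s+1}\ne0$ and $\ell(x_{s+1})=\beta+1$. By induction, this holds for all $s\ge j+1$, and thus for all $s\ge n+2L+1$.

Finally, let $t\ge t_*=n+3L+1$. The $L$ predecessors used in (5) are then the true past pairs. By (8),
$$\hat\Gamma(x_t)=\operatorname{span}\{\zeta_{t-L},\dots,\zeta_{t-1}\}=\Gamma.\qquad∎$$
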